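# Stability of Smooth-Grad Saliency Maps: A Short Proof, One Training Step at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian smoothing makes gradient-based saliency maps less sensitive to the training set. Ye and Farnia (2025) quantified this effect with a dimension-free stability bound for Smooth-Grad on networks trained by stochastic gradient descent (SGD). Their proof rests on the burn-in analysis of Hardt, Recht and Singer. In this work, we replace that analysis by a triangle inequality. We exchange the training set one step at a time and bound the total effect by one integral. The proof is self-contained and uses no conditioning, no recursion for expected distances, and no optimization over a burn-in time.

The published statement also needs a correction. For a $\beta$-smooth loss and step sizes at most $c/t$, its prefactor $1+\beta c$ should be $1+1/(\beta c)$. We prove the corrected bound for all parameters, recover the printed bound for $\beta c\ge0.9$, and show that the printed bound is false for small $\beta c$.

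## 1 INTRODUCTION

Saliency maps explain a classifier's prediction by assigning a score to each input feature. If these scores are to say something about the data, they should change little when one training sample is replaced. Ye and Farnia (2025) studied this requirement through algorithmic stability (Bousquet and Elisseeff, 2002). Their main result, Theorem 6, bounds the stability error of Smooth-Grad by a quantity that is free of the input dimension and tends to zero as the smoothing grows.

The difficulty is that, for a non-convex loss, SGD can amplify an early perturbation by a power of the training time. The existing proof follows Hardt et al. (2016). It conditions on two runs agreeing up to a time $t_0$ and bounds the probability that they do not. It then derives a recursion for their conditional expected distance, imports the solution from Hardt et al., and optimizes over $t_0$. Together with the network estimates, the argument occupies eight lemmas (D.1, D.3, D.4, D.9–D.11, D.16 and D.17).

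In this work, we compare only runs that differ in a *single update*. With $n$ training samples, such runs coincide except with probability at most $1/n$. When they differ, there is just one perturbation to follow, and its effect on the map has a deterministic bound. Adding these bounds proves the theorem. Our contributions are:

- A short proof of the Smooth-Grad stability theorem, with a bound at least as strong as the one the original argument yields.
- A counterexample showing that the printed prefactor must be corrected.
- A companion bound for Simple-Grad from the same lemma.

## 2 RELATED WORK

**Stability of Saliency Maps.** Simple-Grad (Simonyan et al., 2013) is the input gradient of a logit, and Smooth-Grad (Smilkov et al., 2017) averages it over Gaussian noise. We take the setting from Ye and Farnia (2025), and we keep their idea of moving the input derivative onto the Gaussian by Stein's identity. The resulting estimate for bounded functions also appears in Salman et al. (2019, Lemma 1). Layerwise perturbation bounds for networks are standard; see Neyshabur et al. (2018). We reprove these ingredients in a few lines and claim no novelty for them.

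**Stability of Non-Convex SGD.** Our one-step estimates, the rate $T^{\beta c/(\beta c+1)}/n$ and the factor $1+1/(\beta c)$ all appear in Hardt et al. (2016; see Theorem 3.12 of the arXiv version). Zhang et al. (2021) refine their analysis of the first time the runs separate. Nikolakakis et al. (2023) treat arbitrary data-independent batch schedules through on-average stability. They allow unbounded losses and obtain the larger rate $T^{\beta c}/n$, which does not give the theorem considered here.

**Replacement Arguments.** Changing one ingredient at a time is a classical device, known as Lindeberg replacement or the hybrid argument. In the error analysis of ODE solvers it is called Lady Windermere's fan (Hairer et al., 1993). London (2017) bounds the effect of changing one sampled index of SGD for strongly convex objectives. Our contribution is to apply replacement to the training steps and cap each step's effect separately, which removes the burn-in argument. We know of no earlier derivation of the non-convex bound along these lines.

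## 3 PRELIMINARIES

### 3.1 Neural Networks and Notations

We consider networks
$$f_{\mathcal W}(x)=W_k\phi(W_{k-1}\phi(\cdots\phi(W_1x))),$$
where $x\in\mathbb R^m$ and $\|x\|\le C$. The coordinatewise activation $\phi$ is 1-Lipschitz, with $\phi(0)=0$.

Vectors carry the Euclidean norm and matrices the spectral norm. The vector $\mathcal W$ lists all the weights, so $\|W_i\|\le\|\mathcal W\|$. Admissible weights form the closed convex set
$$\Omega=\{\mathcal W:\|W_i\|\le B_i\text{ for all }i\}.$$
We write
$$\Delta_{r,0}=\prod_{i\le r}B_i,\qquad \Delta_{r,1}=\sum_{i\le r}\ \prod_{j\le r,\ j\ne i}B_j.$$
The constants $B_i,C$, and $L,\beta,c,\sigma$ below, are positive.

### 3.2 Neural Network Optimization

Given a training set $S=((x_i,y_i))_{i=1}^n$, SGD draws an initial point $\mathcal W_0\in\Omega$ and indices $i_1,\dots,i_T$, all independently of $S$. Each $i_t$ is uniform on $\{1,\dots,n\}$. We do not need the indices to be independent of each other, so random reshuffling is covered. The output is $A(S)=\mathcal W_T$, where
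$$\mathcal W_t=\Pi\bigl(\mathcal W_{t-1}-\alpha_t\nabla_{\mathcal W}\ell(\mathcal W_{t-1},x_{i_t},y_{i_t})\bigr).$$
Here $\Pi$ is the Euclidean projection onto $\Omega$, which is 1-Lipschitz. If the weights obey the norm bounds on their own, as Ye and Farnia assume, then $\Pi$ does nothing and this is ordinary SGD. For their noisy SGD, $\ell$ stands for the Gaussian-averaged training loss.

### 3.3 Saliency Maps

Theorem 6 of Ye and Farnia normalizes the perturbed input so that its norm is at most $C$. Accordingly, let $P$ be the Euclidean projection onto the ball of radius $C$, and set $h_{\mathcal W}(v)=(f_{\mathcal W}(P(v)))_y$. The two maps are
$$\operatorname{SimpleGrad}_{\mathcal W}(x,y)=\nabla_x(f_{\mathcal W}(x))_y,$$
$$\operatorname{SmoothGrad}_{\mathcal W}(x,y)=\mathbb E_{z\sim N(0,\sigma^2I)}\bigl[\nabla h_{\mathcal W}(x+z)\bigr].$$
The function $h_{\mathcal W}$ is Lipschitz, so its gradient exists almost everywhere. The derivative passes through the normalization, as the use of Stein's identity in the original proof also requires.

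## 4 ALGORITHMIC STABILITY OF SALIENCY MAPS

For a saliency method $\operatorname{Sal}$ and a data distribution $D$, the reference map is $\overline{\operatorname{Sal}}=\mathbb E_{S\sim D^n,A}[\operatorname{Sal}_{A(S)}]$. Put
$$\ell'(\mathcal W,x,y)=\|\operatorname{Sal}_{\mathcal W}(x,y)-\overline{\operatorname{Sal}}(x,y)\|.$$
The stability error is
$$\epsilon_{\rm stability}(\operatorname{Sal})=\sup_{S,S',x,y}\mathbb E_A\bigl[\ell'(A(S),x,y)-\ell'(A(S'),x,y)\bigr],$$
where $S$ and $S'$ differ in one sample. We give both runs the same initial point and indices. By the triangle inequality,
$$\epsilon_{\rm stability}(\operatorname{Sal})\le\sup_{S,S',x,y}\mathbb E_A\bigl\|\operatorname{Sal}_{A(S)}(x,y)-\operatorname{Sal}_{A(S')}(x,y)\bigr\|.\tag{1}$$

**Assumption 1.** For every $(x,y)$, the loss $\ell(\cdot,x,y)$ is $L$-Lipschitz and $\beta$-smooth on $\Omega$. That is, its gradient on $\Omega$ has norm at most $L$ and is $\beta$-Lipschitz.

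**Remark 2.** This is Assumption 3 of Ye and Farnia, required only on $\Omega$, where their Remark 4 computes its constants. If it holds everywhere and only the final weights are known to lie in $\Omega$, apply $\Pi$ at the last step alone. The proofs are unchanged.

Throughout, we write $q=\beta c$.

### 4.1 Stability of Smooth-Grad

**Theorem 3.** *Under Assumption 1, $T$ steps of SGD with step sizes $0\le\alpha_t\le c/t$ give*
$$\epsilon_{\rm stability}(\operatorname{SmoothGrad})\le\frac{1+1/q}{n}\,R,\qquad R:=\Bigl(\frac{2cLC\Delta_{k,1}}{\sigma}\Bigr)^{\frac1{q+1}}\bigl(2\Delta_{k,0}T\bigr)^{\frac q{q+1}}.$$
*The bound remains true when multiplied by $(2/\pi)^{1/(2q+2)}$.*

*Proof.* See Appendices A.1 and A.2. ∎

### 4.2 Comparison with the Published Bound

Ye and Farnia state their bound as a multiple of their Simple-Grad bound. After common factors cancel, it reads
$$\epsilon_{\rm stability}(\operatorname{SmoothGrad})\le\frac{1+q}{n-1}\,R.\tag{2}$$
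Theorem 3 implies (2) at once for $q\ge1$. Its last sentence extends this to $q\ge0.9$, because then $q^{q+1}\ge0.81>\sqrt{2/\pi}$.

The factor $1+q$ comes from a slip in their Lemma D.10. Substituting their choice of $t_0$ into their preceding inequality gives
$$\Bigl(\frac1n+\frac1{q(n-1)}\Bigr)R,$$
which exceeds the bound of Theorem 3 for every $q$. The next result shows that no other argument can establish (2) in general.

**Proposition 4.** *For every $0<q\le1/10$ and $n\ge2$, some two-layer network and learning problem satisfy the hypotheses of Theorem 3 and have*
$$\epsilon_{\rm stability}(\operatorname{SmoothGrad})>\frac{R}{96\,q\,n}.$$
*In particular, (2) is false for $q\le1/200$.*

*Proof.* See Appendix A.3. ∎

Thus the prefactor in Theorem 3 is optimal up to an absolute constant for $q\le1/10$. We do not decide whether (2) holds for $1/200<q<0.9$.

### 4.3 Stability of Simple-Grad

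Theorem 3 does not depend on any result for Simple-Grad. For comparison, the same method gives the following bound.

**Proposition 5.** *In the setting of Theorem 3, suppose also that $\phi'$ is 1-Lipschitz. With $K_0=\Delta_{k,1}+C\Delta_{k,0}\sum_{i<k}\Delta_{i,1}$, we have*
$$\epsilon_{\rm stability}(\operatorname{SimpleGrad})\le\frac{1+1/q}{n}\,(2cLK_0)^{\frac1{q+1}}(2\Delta_{k,0}T)^{\frac q{q+1}}.$$

*Proof.* See Appendix A.4. ∎

Theorem 5 of Ye and Farnia, whose proof also uses smoothness of $\phi$, has $2C\Delta_{k,0}\sum_{i<k}\Delta_{i,1}$ in place of $K_0$. Our constant is no larger when $k\ge3$ and $B_i,C\ge1$, since then $\Delta_{k,1}\le k\Delta_{k,0}$ and $\sum_{i<k}\Delta_{i,1}\ge k$.

## 5 CONCLUSION

We derived the stability of Smooth-Grad by replacing one training step at a time and one layer at a time. The training argument needs only a bounded Lipschitz map and a uniformly distributed index at each step. It therefore applies to other interpretation methods with these properties. Finding the best prefactor for moderate $\beta c$ remains a question for future work.

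## Appendix A: Proofs

### A.1 Stability of a Bounded Lipschitz Map

**Lemma A.1.** *Let $M,K>0$, and let $G:\Omega\to\mathbb R^m$ satisfy*
$$\|G(\mathcal W)-G(\mathcal W')\|\le\min\{M,\ K\|\mathcal W-\mathcal W'\|\}.$$
*Under the hypotheses of Theorem 3, if $S$ and $S'$ differ only at index $j$, then*
$$\mathbb E\|G(A(S))-G(A(S'))\|\le\frac{1+1/q}{n}\,(2cLK)^{\frac1{q+1}}(MT)^{\frac q{q+1}}.$$

*Proof.* For $0\le t\le T$, let $\mathcal U_t\in\Omega$ be the output of the run that uses $S'$ for its first $t$ steps and $S$ afterwards. All these runs share the initial point and indices. Thus $\mathcal U_0=A(S)$ and $\mathcal U_T=A(S')$.

Runs $t-1$ and $t$ apply the same update maps except at step $t$. They coincide unless $i_t=j$, which has probability $1/n$. In that case, step $t$ separates them by at most $2cL/t$. Each later step $s$ multiplies their distance by at most $1+\beta\alpha_s\le e^{q/s}$. Since $\sum_{s=t+1}^T1/s\le\log(T/t)$,
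$$\|\mathcal U_t-\mathcal U_{t-1}\|\le\mathbf 1\{i_t=j\}\,\frac{2cL}{t}\Bigl(\frac Tt\Bigr)^q.$$

Write $\tau=(2cLKT^q/M)^{1/(q+1)}$. The triangle inequality and the hypothesis on $G$ give
$$\begin{aligned}
\mathbb E\|G(\mathcal U_T)-G(\mathcal U_0)\|
&\le\frac Mn\sum_{t=1}^T\min\{1,(\tau/t)^{q+1}\}\\
&\le\frac Mn\int_0^\infty\min\{1,(\tau/t)^{q+1}\}\,dt
=\frac{M\tau}{n}\Bigl(1+\frac1q\Bigr),
\end{aligned}$$
where the second inequality holds because the integrand is nonincreasing. This is the stated bound. ∎

### A.2 Proof of Theorem 3

Let $\mathcal W,\mathcal W'\in\Omega$ and $\|v\|\le C$. Replace the matrices $W_i$ by $W_i'$ one at a time. The input to layer $i$ has norm at most $C\prod_{j<i}B_j$, and the later layers form a $\prod_{j>i}B_j$-Lipschitz map. So the $i$-th replacement moves the output by at most $C\|W_i-W_i'\|\prod_{j\ne i}B_j$. Summing over $i$ gives
$$\|f_{\mathcal W}(v)-f_{\mathcal W'}(v)\|\le C\Delta_{k,1}\|\mathcal W-\mathcal W'\|.\tag{3}$$

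Fix $(x,y)$, and put $G(\mathcal W)=\operatorname{SmoothGrad}_{\mathcal W}(x,y)$ and $g=h_{\mathcal W}-h_{\mathcal W'}$. Both $h_{\mathcal W}$ and $h_{\mathcal W'}$ are $\Delta_{k,0}$-Lipschitz, so $g$ is $2\Delta_{k,0}$-Lipschitz. By (3), $|g|\le C\Delta_{k,1}\|\mathcal W-\mathcal W'\|$ everywhere.

For a unit vector $u$, integrate by parts along the lines parallel to $u$. This is valid because $g$ is bounded and Lipschitz, and it gives
$$\langle u,G(\mathcal W)-G(\mathcal W')\rangle=\mathbb E[\partial_ug(x+z)]=\frac1{\sigma^2}\,\mathbb E[\langle u,z\rangle\,g(x+z)].$$
The middle expression is at most $2\Delta_{k,0}$. The last is at most $\sqrt{2/\pi}\,\sup|g|/\sigma$, since $\mathbb E|\langle u,z\rangle|=\sigma\sqrt{2/\pi}$. Taking the supremum over $u$ shows that Lemma A.1 applies with
$$M=2\Delta_{k,0},\qquad K=\sqrt{2/\pi}\;C\Delta_{k,1}/\sigma.$$
Together with (1), this proves the theorem, including the factor $(2/\pi)^{1/(2q+2)}$. ∎

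### A.3 Proof of Proposition 4

*The instance.* Take $m=1$, $k=2$, two classes, $\phi(v)=v$, $C=\sigma=1$ and $B_1=B_2=2$. Write $W_1=a$ and $W_2=b=(b_1,b_2)^\top$. The loss is the negative logit of the correct class,
$$\ell(\mathcal W,x,y)=-ab_yx.$$
Assumption 1 holds with $L=4=C\Delta_{2,1}$ and $\beta=1$. Start at $a=b_1=1$, $b_2=0$, and use $\alpha_t=c/t$ with $c=q$.

Let $H_T=\sum_{t\le T}1/t$, and choose the least $T$ with $cH_T\ge1/2$. Then
$$cH_T\le0.6,\qquad c\log T\le cH_{T-1}<1/2.$$
On any training set, step $t$ multiplies $\max\{|a|,\|b\|\}$ by at most $1+c/t$. This maximum therefore never exceeds $e^{0.6}<2$, so ordinary SGD stays in $\Omega$.

*The stability error.* At $(x,y)=(0,1)$, Smooth-Grad equals $p\,ab_1$, where $p=\Pr(|z|\le1)>2/3$.

Let $S'$ consist of $n$ copies of $(0,1)$. Obtain $S$ by replacing the first copy with $(1,1)$. Training on $S'$ leaves the weights unchanged. Training on $S$ gives
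$$a=b_1=\prod_{t:\,i_t=1}(1+c/t),\qquad\text{so}\qquad \mathbb E[ab_1]\ge1+\frac{2cH_T}{n}\ge1+\frac1n.$$

Let $D$ give mass $\eta$ to $(1,1)$ and mass $1-\eta$ to $(0,1)$. The value $r$ of the reference map at $(0,1)$ tends to $p$ as $\eta\to0$. Hence, for small $\eta>0$,
$$\epsilon_{\rm stability}(\operatorname{SmoothGrad})\ge\mathbb E|p\,ab_1-r|-|p-r|\ge\frac pn-2|p-r|>\frac2{3n}.$$

*The bound.* We have $c\log\frac{T}{4c}<\frac12+\frac1{4e}<\log2$. Therefore
$$R=(32c)^{\frac1{1+c}}(8T)^{\frac c{1+c}}=32c\Bigl(\frac T{4c}\Bigr)^{\frac c{1+c}}\le64q,$$
and the stability error exceeds $R/(96qn)$. Finally, if $q\le1/200$ and $n\ge2$, then
$$\frac1{96qn}>\frac{2.01}{n}\ge\frac{1+q}{n-1},$$
so (2) fails. ∎

### A.4 Proof of Proposition 5

The input Jacobian of the network is $J=W_kD_{k-1}W_{k-1}\cdots D_1W_1$, where $D_i$ is the diagonal matrix of activation derivatives at layer $i$. Since $\|D_i\|\le1$, we have $\|J\|\le\Delta_{k,0}$.

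Let $J'$ and $D_i'$ correspond to $\mathcal W'$. Because $\phi'$ is 1-Lipschitz, applying (3) to the first $i$ layers gives
$$\|D_i-D_i'\|\le C\Delta_{i,1}\|\mathcal W-\mathcal W'\|.$$
Replacing the $2k-1$ factors of $J$ one at a time now gives $\|J-J'\|\le K_0\|\mathcal W-\mathcal W'\|$. Simple-Grad is a row of $J$, so (1) and Lemma A.1 with $M=2\Delta_{k,0}$ and $K=K_0$ complete the proof. ∎
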